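# Model-free causal inference for unlabelled spatiotemporal point processes with spillover and carryover

Claude

*Autonomous unpublished manuscript*

**Summary.** We study cell-level interventions whose outcome is a spatiotemporal point pattern, in which activity spreads between cells and no event is labelled with its source. In this setting, effects of allocations that were never applied have been obtained by fitting a parametric model and imputing the labels. We show that neither step is needed. Suppose that the cells drive independent processes with finite memory, each of which can end a quiet spell only by an event in its own cell. Then the unlabelled pattern determines the law of every such process, whatever its dynamics and spatial range. The mean effects have a closed form, which gives a one-pass estimator with a root-$T$ normal limit and valid confidence intervals. The estimator attains the exact nonparametric minimax constant at Hawkes and other Poisson cluster laws. A single randomised allocation of $J$ comparable cells yields the all-or-nothing effect at rate $T^{-1/2}+J^{-1/2}$, even if every cell spills into every other. A local version has a nearly parametric rate on large regions, and a polynomial rate under power-law triggering.

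## 1. Introduction

When an outcome is contagious, an event recorded in one place may owe its existence to conditions elsewhere. An aftershock in an unregulated county can descend from an earthquake induced in a regulated one. Counting events by location then credits them to the wrong treatment, and the data carry no label that would correct the error.

Kresin et al. (2026) formalised this problem. They write the observed pattern as an unlabelled superposition of latent components. Their targets include contrasts outside the support of the design, such as treating every cell against treating none. They identify these through a parametric model whose parameter is assumed to be identifiable. Their guarantee concerns an oracle-aided relabelling algorithm, and bounds its error by a floor that need not vanish. They leave open both nonparametric models and the justification of standard errors. They also caution that effects may not be estimable when spillover reaches much further than a cell.

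We resolve these three questions for time-homogeneous systems in which treatment acts on the sources of activity. No model for the conditional intensity is specified and no label is estimated. The main results place no restriction on the spatial range of spillover.

Existing model-free methods rely on other information. Papadogeorgou et al. (2022) and Zhang et al. (2026) reweight repeated treatment assignments under positivity conditions. Leung (2022) and Faridani and Niehaus (2022) obtain rates that deteriorate as spillover decays more slowly with distance. Yu et al. (2022) allow arbitrary additive interference, but use knowledge of baseline outcomes. On the point process side, Bonnet et al. (2024) separate a Hawkes process from Poisson noise within parametric families, and stochastic declustering (Zhuang et al., 2002) attributes events through a fitted triggering kernel.

Several of our ideas are borrowed. The identification argument extends the one for independent competing risks (Berman, 1963) from first failure times to whole processes. Regeneration of finite-memory Hawkes processes was developed by Costa et al. (2020), and inference from busy periods of an infinite-server queue by Hall and Park (2004). Hainzl et al. (2006) estimate background seismicity from interevent times. The excess defined below is a relative value, as used for Markovian experiments by Glynn et al. (2020) and Farias et al. (2022), where the experimenter chooses and observes each action.

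### 1.1. Overview of our approach

Let $h$ bound the memory of the system. The method has three steps.

1. Cut the record wherever no event occurs for longer than $h$. We call the pieces *bursts*.
2. For each burst, subtract from its event count the count expected at the long-run rate over the same length of time. We call the difference its *excess*.
3. Credit the whole excess to the cell containing the first event of the burst, and divide by the total idle time.

A burst usually mixes events from many sources, so step 3 is wrong as a labelling. We prove that it is exactly right on average, and that without further assumptions no estimator is asymptotically more precise.

Section 2 sets out the framework. Sections 3–5 treat identification, estimation and optimality, and Section 6 treats large regions and long memory. Limitations are discussed in Section 7. All proofs are in the Supplement.

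## 2. Framework and causal estimands

A bounded region $\mathcal S\subset\mathbb R^d$ is partitioned into cells $\mathcal S_1,\dots,\mathcal S_J$. The potential process under an allocation $z\in\{0,1\}^J$ is $N^z$. We fix a Borel set $A\subseteq\mathcal S$ in which outcomes are counted, and write $\nu(g)=\int g\,d\nu$.

### 2.1. Point process preliminaries and notation

Fix $h>0$. A *chain* is a finite non-empty set $c\subset\mathbb R\times\mathcal S$ whose times are distinct, with successive times at most $h$ apart. Its *origin* $o(c)$ is the location of its first point. Its *cover* is the interval from its first time to $h$ after its last time. We write $|c|$ for its size, $\ell(c)\le h|c|$ for the length of its cover, and $Y(c)$ for its number of points in $A$. Let $\mathcal C$ be the set of chains starting at time 0. Functions on $\mathcal C$ are extended to all chains by time translation.

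**Definition 2.1 (Regenerative process).** Let $\eta$ be a finite measure on $\mathcal C$. The process with *episode measure* $\eta$ alternates between idle periods and episodes, all independent. Idle periods are exponential with rate $\eta(1)$. An episode is a chain with law $\eta/\eta(1)$, and lasts for the length of its cover.

The law of an episode is arbitrary. The definition includes any time-homogeneous process with finite episodes whose conditional intensity depends only on its own events in the last $h$ time units. That dependence may be nonlinear or inhibitory, and may involve unobserved marks.

### 2.2. Causal framework

**Assumption 2.2 (Independent sources).** For each cell $j$ and treatment $k\in\{0,1\}$ there is a regenerative process $N_{jk}$ with episode measure $\eta_{jk}$. For every $z$,
$$N^z=\sum_{j=1}^J N_{jz_j},$$
with independent summands. Moreover, $\sum_{j,k}\eta_{jk}(|c|^2)\le M<\infty$.

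**Assumption 2.3 (Local origin).** The measure $\eta_{jk}$ is concentrated on chains with origin in $\mathcal S_j$.

After its first event, an episode may spread anywhere in $\mathcal S$.

The main example is a linear Hawkes process with latent types and memory $h$, in which the treatment of a cell sets the background rate of each type in that cell. Here $N_{jk}$ consists of the background events of cell $j$ and all their descendants. Cross-excitation between control and treatment types is allowed; see Section S2.

### 2.3. Definitions of causal estimands

The long-run rate at which cell $j$, under treatment $k$, generates events in $A$ is
$$\beta_{jk}=\frac{\eta_{jk}(Y)}{1+\eta_{jk}(\ell)}.$$

**Definition 2.4 (Allocation contrast).** For allocations $z,z'$, let
$$\psi(z,z')=\sum_j(\beta_{jz_j}-\beta_{jz'_j}).$$

With $A=\mathcal S$, this is the difference under fixed allocations (DAITE) of Kresin et al. (2026), per unit time. With $A=\mathcal S_j$ and allocations differing only in cell $j$, it is their individual treatment effect. Their other estimands are averages and differences of these.

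## 3. Identification

Fix the allocation in force, and write $\eta_j$, $\beta_j$ and $N_j$ for the corresponding objects. The observed process $N=\sum_jN_j$ is idle exactly when all its summands are idle. It is therefore regenerative, and its episodes are the observable bursts. Let $\nu$ be its episode measure, which we take to be non-zero. Lemma S1 shows that $\nu(|c|^2)<\infty$. Define
$$p=\frac1{1+\nu(\ell)},\qquad \lambda=p\,\nu(Y),\qquad X=Y-\lambda\ell .$$
These are the fraction of idle time, the observed event rate in $A$, and the excess of a burst.

**Theorem 3.1 (Identification without labels).** Under Assumptions 2.2 and 2.3, the law of $N$ determines the law of every $N_j$. In particular,
$$\beta_j=\nu\big(X\,\mathbf 1\{o\in\mathcal S_j\}\big).\tag{1}$$

**Corollary 3.2 (Off-support regimes).** The laws of $N^{z^1},\dots,N^{z^m}$ identify the law of $N^z$ if and only if, for each $j$, some observed allocation has $z^i_j=z_j$.

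Positivity is thus needed only cell by cell. Two complementary allocations identify all $2^J$ potential processes. A pre-treatment record and a record under $Z$ identify every $z\le Z$. No separation between the components is required, and the parameters of an underlying Hawkes model need not be identifiable.

The reason is that the first event of a burst is a natural experiment. It starts one known source while all the others are in a known state. By independence, the others then behave as they would have done anyway, so their contribution cancels from the mean excess.

Some condition like Assumption 2.3 is necessary. If the $N_j$ were Poisson processes with unrestricted spatial intensities, only the sum of those intensities would be identified.

## 4. Estimation

We start the clock at the first idle time after the allocation takes effect. In a system with memory $h$, this removes all carryover from earlier regimes. We then observe $N$ on $[0,T]\times\mathcal S$. Let $B_1,B_2,\dots$ be the bursts completed by time $T$, and let $I$ be the total idle time. Put
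$$\hat\nu=\frac1I\sum_i\delta_{B_i},\qquad \hat\lambda=\frac{\sum_iY(B_i)}{I+\sum_i\ell(B_i)}.$$

For weights $a_1,\dots,a_J$, write $a(x)=a_j$ on $\mathcal S_j$ and $a(c)=a\{o(c)\}$. We estimate $\tau=\sum_ja_j\beta_j$ by
$$\hat\tau=\frac1I\sum_i a(B_i)\{Y(B_i)-\hat\lambda\,\ell(B_i)\}.\tag{2}$$
Its variance is governed by
$$\bar a=p\,\nu(a\ell),\qquad \varphi=(a-\bar a)X,\qquad \sigma^2=\nu(\varphi^2)/p.\tag{3}$$
Let $\hat\sigma^2$ be (3) with $\nu$ replaced throughout by $\hat\nu$. Both $\hat\tau$ and $\hat\sigma^2$ can be computed in one pass through the time-ordered events.

## 5. Finite-sample theory and efficiency

**Theorem 5.1 (Parametric rate with no floor).** Suppose that Assumptions 2.2 and 2.3 hold.

(a) There is a constant $C$, depending only on $h$ and $M$, such that for all $T,x>0$,
$$\mathbb P\Big(|\hat\tau-\tau|>x\,T^{-1/2}\max_j|a_j|\Big)\le C(x^{-2}+T^{-1}).$$

(b) As $T\to\infty$, $\sqrt T(\hat\tau-\tau)$ converges in law to $\mathcal N(0,\sigma^2)$, and $\hat\sigma^2\to\sigma^2$ in probability.

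If $\sigma>0$, Wald intervals therefore have asymptotically correct coverage. The constant in (a) does not involve the number of cells, their geometry or the range of spillover.

### 5.1. Can the variance be reduced?

The estimator keeps only the origin, count and length of each burst. One might expect the discarded times and locations to help. They do not, even in a much smaller model.

For a finite measure $Q$ on $\mathcal C$, the *cascade process* is the union of a Poisson process of chains with mean measure $dt\otimes Q$. The chains may overlap. If $Q(|c|^2)<\infty$, grouping them by their cell of origin gives components as in Assumptions 2.2 and 2.3, with $\tau(Q)=Q(aY)$.

Put $\|Q'-Q\|=\int|c|^2\,d|Q'-Q|$. Call $Q$ *absolutely continuous* if, for each $n$, the locations and time gaps of its $n$-point chains have a Lebesgue density.

**Theorem 5.2 (Exact local minimax risk).** Let $Q\ne0$ be absolutely continuous with $Q(|c|^2)<\infty$, and let $\sigma^2$ be given by (3). For $K,\delta>0$ and an estimator $\tilde\tau$, put
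$$r_T(\tilde\tau,\delta)=\sup_{\|Q'-Q\|\le\delta}\mathbb E_{Q'}\min\big[T\{\tilde\tau-\tau(Q')\}^2,K\big].$$
Let $r^\star=\mathbb E\min(\sigma^2\chi^2_1,K)$. Then
$$\liminf_{T\to\infty}\inf_{\tilde\tau}r_T(\tilde\tau,\delta)\ge r^\star\ \text{ for every }\delta>0,\qquad \lim_{\delta\downarrow0}\limsup_{T\to\infty}r_T(\hat\tau,\delta)=r^\star .$$

The theorem applies at the Hawkes laws of Section 2.2. It gives the exact cost of having neither labels nor a model.

For example, let the truth be a Poisson process of total rate $\mu$, with a fraction $w$ of its events in treated cells. Let $a$ indicate those cells, and take $A=\mathcal S$. Then $p=e^{-\mu h}$ and $\bar a=w(1-p)$, and Wald's identities give $\nu(X^2)=\mu/p$. Hence
$$\sigma^2=\mu\{w(1-w)e^{2\mu h}+w^2\}.\tag{4}$$
Exponential growth in $\mu h$ is therefore unavoidable when nothing is assumed about spatial range. Section 6 shows how to use such assumptions.

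### 5.2. Consequences for causal estimands

Every contrast covered by Corollary 3.2 is a sum of terms of the form $\tau$, one for each record. Records separated by a regeneration are independent, so Theorem 5.1 applies and the variances add.

One record is enough if $\beta_{jk}=|\mathcal S_j|b_k$ for unknown $b_0,b_1$ and both treatments occur. It is also enough for heterogeneous cells if treatment is randomised.

**Corollary 5.3 (One randomised allocation).** Suppose that Assumptions 2.2 and 2.3 hold. Let $Z_1,\dots,Z_J$ be independent Bernoulli$(\zeta)$ variables, $0<\zeta<1$, independent of the potential processes. For fixed $z,z'$, let $\hat\psi$ be the estimator (2) computed from $N^Z$ with
$$a_j=\frac{\mathbf 1\{Z_j=z_j\}-\mathbf 1\{Z_j=z'_j\}}{\zeta^{Z_j}(1-\zeta)^{1-Z_j}}.$$
Then, with $\beta_{\max}=\max_{j,k}\beta_{jk}$ and $C=C(h,M,\zeta)$,
$$\mathbb P\Big\{|\hat\psi-\psi(z,z')|>x\big(T^{-1/2}+\beta_{\max}^{1/2}\big)\Big\}\le C(x^{-2}+T^{-1}).$$

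When $\beta_{\max}=O(1/J)$, the error is of order $T^{-1/2}+J^{-1/2}$, as in an experiment with no spillover. No pre-treatment data are used.

## 6. Large regions and long memory

A large region is rarely quiet everywhere at once, and power-law triggering has no finite memory. For cascade processes, both difficulties can be met by using local quiet spells.

In this section a cascade is any finite non-empty set with distinct times, and $Q$ is a finite measure on cascades starting at time 0. The process $N$ is the stationary union of cascades with mean measure $dt\otimes Q$, observed on $[0,T]\times\mathcal S$. The target is $\tau=Q(aY)$, with $|a|\le1$. Let $\Delta$ range over the $n$ unit cubes of the integer grid that meet $\mathcal S$. Spacetime distances are in the supremum norm.

**Assumption 6.1 (Power-law displacements).** For some $\rho>1$ and $\alpha>0$,
$$\sup_\Delta\int c(\mathbb R\times\Delta)\,W(c)\,Q(dc)\le M,\qquad W(c)=\rho^{|c|}\min\prod_e(1+\|e\|)^\alpha .$$
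The minimum is over spanning trees of $c$, and the product is over their edges.

Section S2 verifies this for subcritical latent-type Hawkes processes whose kernels have a moment of any positive order. These include untruncated Omori kernels.

Fix an integer $1\le L\le T/4$, and let $\Delta^L$ be the union of the grid cubes within $L$ steps of $\Delta$. A *mask* is a union $U$ of unit grid boxes with
$$[-1,0)\times\Delta\subseteq U\subseteq[-L,0)\times\Delta^L.$$
For a point pattern, let $V_t$ indicate that it has no point in $U+(t,0)$, and let $Y_t$ count its points in $[t,t+L]\times(A\cap\Delta^L)$. Evaluate these at $N$ and put
$$\hat m_0=\frac2T\int V_t\,dt,\quad \hat m_1=\frac2T\int V_tY_t\,dt,\quad \hat m_2=\frac2T\sum a(x)V_t,\quad \hat m_3=\frac2T\sum a(x)V_tY_t .$$
The integrals are over $[T/4,3T/4]$, and the sums are over events $(t,x)$ in $[T/4,3T/4]\times\Delta$. The local analogue of (2) is
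$$\hat H(\Delta,U)=\frac{\hat m_3}{\hat m_0}-\frac{\hat m_1\hat m_2}{\hat m_0^2}.\tag{5}$$
We truncate it to absolute value $1+M/\log\rho$, and set it to zero if $\hat m_0=0$.

**Theorem 6.2 (Local estimation).** Under Assumption 6.1 the following hold for large $T$. The constants in (a) and (b) do not depend on $\mathcal S$ or on the tessellation.

(a) Suppose that every point of a cascade other than the first lies within distance $h\in\mathbb N$ of an earlier one. Let $\hat\tau=\sum_\Delta\hat H(\Delta,[-h,0)\times\Delta^h)$, with $L$ a sufficiently large multiple of $\log T$. Then
$$n^{-1}\mathbb E|\hat\tau-\tau|\le C(\log T)^C\{(nT)^{-1/2}+T^{-1}\}.$$

(b) With no restriction on range or memory, the estimator (S7) satisfies $n^{-1}\mathbb E|\hat\tau-\tau|\le CT^{-\kappa}$, where $\kappa=\kappa(d,\alpha,\rho,M)>0$.

(c) For two cells partitioning a unit cube, with $a=(1,0)$ and $A=\mathcal S$, every estimator has worst-case mean absolute error at least $C^{-1}T^{-\alpha/(2\alpha+1)}$ over the class in (b).

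When $n\le T$, part (a) gives the parametric rate in the volume of the observation window, up to logarithms. Part (c) shows that a polynomial loss under long memory cannot be avoided. Its proof adapts the observation of Herrera-Marín (2026), made for branching ratios, that slow excitation resembles immigration. We do not determine the best exponent in (b).

## 7. Discussion

Exact event times make the source of one event in every burst visible. Under Assumptions 2.2 and 2.3, this is enough to recover the law of each source, and to estimate its effect with the smallest possible asymptotic variance. Ambiguity of the remaining labels creates no error floor.

Three limitations remain. First, the dynamics must be time-homogeneous within a regime. Second, different sources must not interact nonlinearly, as they would by depleting a shared pool of susceptibles. Third, the treatment of a cell may change the activity started there in any way, but may not alter activity from elsewhere that passes through it. The general framework of Kresin et al. (2026) allows such features, at the price of a parametric model. When events are dense, a correct parametric model can also be far more precise than (2), as (4) indicates.

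# Supplement

## S1. Proofs

### S1.1. Setup and standard tools

For a Poisson process $\Pi$ with mean measure $\Lambda$, we use the Mecke equation
$$\mathbb E\sum_{y_1,\dots,y_m\in\Pi\text{ distinct}}F(y;\Pi)=\int\mathbb E F(y;\Pi\cup\{y_1,\dots,y_m\})\,\Lambda^m(dy),$$
and, for square-integrable $F$, the Poincaré inequality
$$\operatorname{var}F(\Pi)\le\int\mathbb E\{F(\Pi\cup\{y\})-F(\Pi)\}^2\,\Lambda(dy).$$
See Last and Penrose (2017, Theorems 4.4 and 18.7).

We also use four facts about paths $t\mapsto P_t$ that are differentiable in quadratic mean (DQM).

* **(F1)** A path is DQM if its root density is continuously differentiable in $t$ and its Fisher information is finite and continuous (van der Vaart, 1998, Lemma 7.6).
* **(F2)** The induced law of a statistic is then DQM, and its score is the conditional expectation of the original score (Bickel et al., 1993, Proposition A.5.5).
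* **(F3)** If $P_t(g^2)$ is bounded near $t=0$, the derivative of $P_t(g)$ at 0 is the covariance of $g$ with the score (Ibragimov and Has'minskii, 1981, Lemma I.7.2).
* **(F4)** Suppose that the scores of a family of paths form a linear space, and that a functional has an influence function in its closure. For $m$ independent observations and symmetric bowl-shaped loss, the asymptotic minimax risk over alternatives $P_{1/\sqrt m}$ is at least the risk of a centred normal variable with the variance of that influence function (van der Vaart, 1998, Theorem 25.21).

We call the chains of a Poisson process with mean measure $dt\otimes R$ *offers*. A cascade process keeps all offers. A regenerative process with episode measure $R$ is obtained by keeping only the offers that arrive while it is idle. For a cascade process, and for a sum of independent regenerative processes, the strong Markov property of the offers gives regeneration at the end of each burst.

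For the cascade process, let $B^+(c)$ be the burst begun by $c$ at time 0 when there are no earlier offers. Its episode measure is
$$\nu_R=\int\mathbb P\{B^+(c)\in\cdot\}\,R(dc).$$

**Lemma S1 (Bursts).** Let $R(|c|^2)\le M$ and $p=e^{-R(\ell)}$.

(a) Bursts are finite, and in the stationary cascade process they have mean measure $p\,dt\otimes\nu_R$. Also $1+\nu_R(\ell)=1/p$ and $\nu_R(|c|^2)\le C(h,M)R(|c|^2)$.

(b) Under Assumption 2.2, $\nu(|c|^2)\le C(h,M)$.

(c) If $\|R_m-R\|\to0$, then $\|\nu_{R_m}-\nu_R\|\to0$.

*Proof.* (a) Run the offers on the whole line. The number that cover a given time is Poisson with mean $R(\ell)$, so that time is idle with probability $p$.

Put $t_0=0$. Let $t_{k+1}$ be the maximum of $t_k$ and the right endpoints of the covers of all offers made by time $t_k$. For $k\ge1$, the offers up to $t_{k-1}$ determine $t_k$, and $t_{k+1}-t_k$ is the overshoot of the fresh offers in $(t_{k-1},t_k]$. Conditionally on the earlier offers, this increment is zero with probability at least $p$, and its mean is at most
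$$\int_0^\infty R\{(\ell-s)_+\}\,ds=R(\ell^2)/2.$$
The same bounds hold for $t_1$. The sequence stops at its first zero increment. The remaining busy time $F$ at time 0 therefore satisfies $\mathbb EF\le R(\ell^2)/(2p)$. In particular, bursts end. By ergodicity they also have a beginning.

An offer begins a burst exactly when no earlier offer covers its start. The Mecke equation then gives the stated mean measure. Hence $1-p=p\,\nu_R(\ell)$ and $\mathbb EF=p\,\nu_R(\ell^2)/2$, so that $\nu_R(\ell^2)\le R(\ell^2)/p^2$.

The size of $B^+(c)$ is $|c|$ plus a compound Poisson process stopped at the length of the burst. Centring that process and applying Wald's second identity gives
$$\nu_R(|c|^2)\le3\{R(|c|^2)+R(|c|)^2\nu_R(\ell^2)+R(|c|^2)\nu_R(\ell)\}.$$
The bound follows from $\ell\le h|c|$ and $p\ge e^{-hM}$.

(b) Take $R=\sum_j\eta_j$. The observed burst begun by an offer $c$ is a subset of $B^+(c)$.

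(c) It suffices to argue along subsequences with $\sum_m\|R_m-R\|<\infty$. Put $\bar R=R+\sum_m|R_m-R|$. The densities $q_m=dR_m/d\bar R\le1$ converge almost everywhere to $q=dR/d\bar R$.

Obtain all the processes by thinning the offers of $\bar R$ with common uniform variables. The resulting bursts $B_m^+(c)$ and $B^+(c)$ are subsets of $\bar B^+(c)$. They coincide for large $m$ almost surely, because $\bar B^+(c)$ contains finitely many offers. By (a) and dominated convergence,
$$\|\nu_{R_m}-\nu_R\|\le\int\mathbb E\Big[|\bar B^+|^2\big(|q_m-q|+2\cdot\mathbf 1\{B^+_m\ne B^+\}\big)\Big]d\bar R\to0.\qquad\square$$

### S1.2. Proof of Theorem 3.1 and Corollary 3.2

Put $\mu_j=\eta_j(1)$. By Assumption 2.3, the first offer after an idle time belongs to $N_j$ exactly when its origin lies in $\mathcal S_j$. Thus $\mu_j=\nu(o\in\mathcal S_j)$, and we may assume that $\mu_j>0$. We also obtain the following.

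> **Restart property.** The observed process, started with a burst whose origin lies in $\mathcal S_j$, has the law of an independent sum in which $N_j$ starts with an episode and every other component starts idle.

*The law of $N_j$.* Let $f:[0,\infty)\times\mathcal S\to(0,1]$ be measurable and equal to 1 from some time $b$ onwards. Let $G_j(t)$ be the expectation of $\prod_{(s,x)\in N_j}f(t+s,x)$ when $N_j$ starts idle. Let $G_j^*(t)$ be the same expectation when it starts with an episode. Conditioning on the first idle period gives
$$G_j(t)=\int_t^\infty\mu_je^{-\mu_j(s-t)}G_j^*(s)\,ds.$$
So $G_j$ is absolutely continuous, with $G_j'=\mu_j(G_j-G_j^*)$ almost everywhere. Also $G_j\ge e^{-\mu_jb}$ and $G_j(b)=1$.

Define $G$ and $G^{(j)}$ in the same way for the observed process, started idle and started with a burst of origin in $\mathcal S_j$. Both are determined by $\nu$. Independence gives $G=\prod_iG_i$, and the restart property gives $G^{(j)}=G_j^*\prod_{i\ne j}G_i$. Integrating $(\log G_j)'$ over $[0,b]$ yields
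$$\log G_j(0)=\mu_j\int_0^b\left\{\frac{G^{(j)}(t)}{G(t)}-1\right\}dt.\tag{S1}$$
This determines the generating functional of $N_j$, and hence its law.

*Formula (1).* For $r>0$, let $Y_r(c)=\sum_{(t,x)\in c,\,x\in A}e^{-rt}$. Let $v_j$ and $v_j^*$ be the expectations of $\int e^{-rt}N_j(dt\times A)$ from an idle start and from an episode. They are finite by comparison with all offers. Regeneration gives
$$rv_j=\mu_j(v_j^*-v_j)=\eta_j\{Y_r-(1-e^{-r\ell})v_j\}.$$
Solving for $rv_j$ shows that $rv_j\to\beta_j$ as $r\downarrow0$. The same calculation for $N$ shows that $v=\sum_iv_i$ satisfies $rv\to\lambda$.

By the restart property, the observed process started with a burst of origin in $\mathcal S_j$ has expected discounted count $v+v_j^*-v_j$. Computing this count instead by regeneration at the end of that burst gives
$$rv_j=\mu_j(v_j^*-v_j)=\nu\big[\mathbf 1\{o\in\mathcal S_j\}\{Y_r-(1-e^{-r\ell})v\}\big].$$
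Let $r\downarrow0$. Dominated convergence proves (1).

For Corollary 3.2, the theorem recovers $\eta_{jk}$ for every observed pair $(j,k)$, which proves sufficiency. If $(j,z_j)$ is never observed, changing $\eta_{jz_j}$ leaves the observed laws unchanged. By the theorem, it changes the law of $N^z$. $\square$

### S1.3. Proof of Theorem 5.1 and Corollary 5.3

Put $\tilde a=\hat\nu(a\ell)/\{1+\hat\nu(\ell)\}$, so that $|\tilde a|\le\max_j|a_j|$. Since $\nu(X)=\lambda$, we have $\hat\lambda-\lambda=(\hat\nu-\nu)(X)/\{1+\hat\nu(\ell)\}$. Together with (1), this gives the exact identity
$$\hat\tau-\tau=(\hat\nu-\nu)(aX)-\tilde a\,(\hat\nu-\nu)(X).\tag{S2}$$

Measure time by a clock that runs only while $N$ is idle. On this clock the bursts form a Poisson process with mean measure $ds\otimes\nu$. Let $S_s(g)$ be the sum of $g$ over the bursts up to clock time $s$. Then
$$\hat\nu(g)=S_{I-}(g)/I,\qquad I+S_{I-}(\ell)\le T\le I+S_I(\ell).$$
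Put $s_0=pT/2$. Chebyshev's inequality, and the maximal inequality for the reversed martingale $S_s(g)/s$, give
$$\mathbb P(I<s_0)\le\frac{2\nu(\ell^2)}T,\qquad \mathbb P\Big\{\sup_{s\ge s_0}|S_s(g)/s-\nu(g)|>y\Big\}\le\frac{\nu(g^2)}{s_0y^2}.\tag{S3}$$
By Lemma S1(b), $1/p$, $\nu(\ell^2)$ and $\nu(X^2)$ are at most $C(h,M)$. Applying (S3) to the two terms of (S2) proves part (a).

For later use, we prove the normal limit along any sequence of episode measures with $\|\nu_T-\nu\|\to0$. The corresponding $p_T$, $\lambda_T$, $\bar a_T$ and $\sigma_T^2$ converge. By (S3) and the bounds on $T$, we have $I/T\to p$ and $\tilde a\to\bar a$ in probability. So (S2) gives
$$\sqrt T(\hat\tau-\tau_T)=\frac{S_{I-}(\varphi_T)-I\nu_T(\varphi_T)}{p\sqrt T}+o_{\mathbb P}(1).$$
By Kolmogorov's maximal inequality, replacing $I$ by $pT$ changes the right side by $o_{\mathbb P}(1)$. The result is a centred compound Poisson variable with variance $\nu_T(\varphi_T^2)/p\to\sigma^2$. Lindeberg's condition holds because $|\varphi_T|\le C|c|$ and $|c|^2$ is uniformly integrable under $\nu_T$. This proves the normal limit.

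The variance $\sigma^2$ is a continuous function of finitely many integrals $\nu(g)$ with $|g|\le C|c|^2$. The law of large numbers therefore gives consistency of $\hat\sigma^2$.

For Corollary 5.3, put $\zeta_*=\min(\zeta,1-\zeta)$ and apply part (a) conditionally on $Z$, with $|a_j|\le1/\zeta_*$. The conditional target $\sum_ja_j\beta_{jZ_j}$ is a sum of independent terms with mean $\psi(z,z')$. Its variance is at most $\sum_{j,k}\beta_{jk}^2/\zeta_*\le M\beta_{\max}/\zeta_*$. Chebyshev's inequality completes the proof. $\square$

### S1.4. Proof of Theorem 5.2

Call $Q$ *full* if, for every $n$, it is equivalent to Lebesgue measure on the $n$-point chains in $\mathcal C$. Until the last two steps of the proof we assume that $Q$ is full. Write $\nu=\nu_Q$ and $\mu=Q(1)=\nu(1)$.

Let $\Pi$ be the stationary process of offers, with mean measure $\Lambda$. For a chain $\xi$, let $B(\xi)$ be the burst that contains $\xi$ after $\xi$ is added to $\Pi$. Put $k_g(\xi)=\mathbb E\,g\{B(\xi)\}$.

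For bounded $u$, let $\bar u(B)$ be the conditional expectation, given a burst $B$, of the sum of $u$ over the offers that form it. Sum $u(c)\,g(\text{burst containing }c)$ over the offers in a unit time interval. Its mean is $Q(uk_g)$ by the Mecke equation. By stationarity, the mean is unchanged if each term is instead assigned to the start of its burst. Lemma S1(a) therefore gives
$$Q(u\,k_g)=p\,\nu(\bar u\,g).\tag{S4}$$
This holds for $u,g\ge0$. It also holds for bounded $u$ and $g\in L^2(\nu)$, since $|\bar u(B)|\le|B|\sup|u|$.

**Lemma S2 (Completeness).** If $g\in L^2(\nu)$ and $k_g=0$ $Q$-almost everywhere, then $g=0$ $\nu$-almost everywhere.

*Proof.* Let $\Pi_\xi$ be the offers whose covers meet the cover of $\xi$. Their mean measure $\Lambda_\xi$ is finite. If there are none, then $B(\xi)=\xi$. Since $\mathbf 1\{\Pi_\xi=\emptyset\}=\sum_{E\subseteq\Pi_\xi}(-1)^{|E|}$, the Mecke equation gives
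$$g(\xi)\,e^{-\Lambda_\xi(1)}=\sum_{m\ge0}\frac{(-1)^m}{m!}\int k_g(\xi\cup c_1\cup\dots\cup c_m)\,\Lambda_\xi^m(dc),\tag{S5}$$
provided that $\mathbb E[|g\{B(\xi)\}|\,2^{|\Pi_\xi|}]<\infty$.

By the Cauchy–Schwarz inequality, it suffices to show that
$$\mathbb E\big[g\{B(\xi)\}^2/|B(\xi)|\big]<\infty\qquad\text{and}\qquad\mathbb E\big[|B(\xi)|\,4^{|\Pi_\xi|}\big]<\infty .$$
By (S4) with $u=1$, the first expectation has $Q$-integral at most $\nu(g^2)$. It is therefore finite for almost every $\xi$.

The second equals $e^{3\Lambda_\xi(1)}$ times the mean of $|B(\xi)|$ when the intensity of $\Pi_\xi$ is multiplied by four. That mean can only increase if the intensity of all offers is multiplied by four. Now $B(\xi)$ consists of $\xi$ and the bursts whose covers meet its own. So the mean is at most $|\xi|+\nu_{4Q}[|c|\{\ell+\ell(\xi)\}]$, which is finite by Lemma S1(a).

Each union $\xi\cup c_1\cup\dots\cup c_m$ in (S5) is again a chain. Under $Q(d\xi)\Lambda_\xi^m(dc)$, its locations and time gaps are absolutely continuous. Because $Q$ is full, $k_g$ vanishes at almost every such union. Hence $g(\xi)=0$ for Lebesgue-almost every $\xi$. Finally, $\nu$ is absolutely continuous, since a burst is a finite union of offers. $\square$

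*Scores.* Let $Q_t=(1+tu)Q$, with $u$ bounded and $|t|$ small. A cycle consists of an idle period $I_1$ and an independent burst $B$. It ends at the stopping time $\varsigma=I_1+\ell(B)$. The likelihood ratio of the offers made during a cycle is
$$e^{-tQ(u)\varsigma}\prod_c\{1+tu(c)\}.$$
By Wald's second identity, its Fisher information is $Q\{u^2/(1+tu)\}\,\mathbb E_t\varsigma$. This is continuous in $t$, because $\mathbb E_t\varsigma=e^{Q_t(\ell)}/Q_t(1)$.

By (F1) and (F2), the law of the observed cycle is DQM with score $s_u(B)-Q(u)I_1$, where
$$s_u=\bar u-Q(u)\ell.$$
The score has mean zero, so $\nu(s_u)=Q(u)$. It therefore equals $\iota(s_u)$, where
$$\iota(g)=g(B)-\nu(g)I_1,\qquad \mathbb E\{\iota(g)\iota(g')\}=\nu(gg')/\mu .$$

*The functions $s_u$ are dense in $L^2(\nu)$.* Suppose that $\nu(gs_u)=0$ for all bounded $u$. By (S4), $k_g$ then equals the constant $\gamma=p\,\nu(g\ell)$ almost everywhere. Lemma S2, applied to $g-\gamma$, shows that $g=\gamma$. Hence $\gamma=\gamma\,p\,\nu(\ell)=\gamma(1-p)$, so $g=0$.

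*Lower bound for full $Q$.* We have $\nu_{Q_t}(g)=Q_t(1)\,\mathbb E_tg(B)$. If $|g|\le C|c|$, then (F3) and Lemma S1(a) show that its derivative at 0 is $\nu(gs_u)$. By (1),
$$\tau=\nu(aY)-\frac{\nu(a\ell)\,\nu(Y)}{1+\nu(\ell)}.$$
The chain rule shows that $\tau(Q_t)$ has derivative $\nu(\varphi s_u)$ at 0. Thus $\mu\,\iota(\varphi)$ is an influence function for one cycle. By density it lies in the closure of the scores. Its variance is $\mu\,\nu(\varphi^2)=\sigma^2/\mathbb E\varsigma$.

Fix $\varepsilon>0$ and let $m=\lceil(1+\varepsilon)T/\mathbb E\varsigma\rceil$. The first $m$ cycles cover $[0,T]$ with probability tending to one, under $Q$ and under the contiguous alternatives $(1+u/\sqrt m)Q$. On that event, an estimator based on $[0,T]$ is a function of these cycles. The alternatives eventually lie within $\delta$ of $Q$, and the loss is bounded. So (F4) gives the lower bound $\mathbb E\min\{\sigma^2\chi_1^2/(1+\varepsilon),K\}$. Let $\varepsilon\downarrow0$.

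*Lower bound in general.* Let $Q^\circ$ be full with $Q^\circ(|c|^2)<\infty$. If $Q$ is absolutely continuous, then $Q+\varepsilon Q^\circ$ is full. For small $\varepsilon$, its $\delta/2$-neighbourhood lies within the $\delta$-neighbourhood of $Q$. Apply the previous step and let $\varepsilon\downarrow0$. The variances converge by Lemma S1(c).

*Attainment.* Suppose that $\|Q_T-Q\|\to0$. Lemma S1(c) and Section S1.3 show that $\sqrt T\{\hat\tau-\tau(Q_T)\}$ converges in law to $\mathcal N(0,\sigma^2)$ under $Q_T$. The risk therefore tends to $r^\star$ along every such sequence. Choosing near-maximisers in the definition of $r_T$ proves the second assertion. $\square$

### S1.5. Proof of Theorem 6.2

Constants may depend on $d$, $\alpha$, $\rho$ and $M$, and in part (a) on $h$. Define
$$H(\Delta,U)=\int\sum_{(t,x)\in c,\ x\in\Delta}a(x)V_t(c)Y_t(c)\,Q(dc).$$
Here $V_t$ and $Y_t$ are evaluated at the single cascade $c$. Assumption 6.1 gives $|H|\le M/\log\rho$.

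**Lemma S3 (Local statistics).** For each $\Delta$, let $U_\Delta$ be a mask of at most $q$ unit boxes. Then
$$n^{-1}\mathbb E\Big|\sum_\Delta(\hat H-H)(\Delta,U_\Delta)\Big|\le CL^Ce^{Cq}\{(nT)^{-1/2}+T^{-1}\}.$$

*Proof.* Write $m_i=\mathbb E\hat m_i$. Adding a cascade $c$ multiplies $V_t$ by $V_t(c)$ and adds $Y_t(c)$ to $Y_t$. Let $H_0$ be $H$ with the factor $Y_t(c)$ omitted. The Mecke equation gives
$$m_2=m_0H_0,\qquad m_3=m_0H+m_1H_0.$$
So $H$ is the expression (5) evaluated at the $m_i$. Also $m_0\ge e^{-\mathbb EN(U)}\ge e^{-Mq}$ and $|m_i|\le CL^{d+1}$.

Adding $c$ changes the contribution of time $t$ only if $c$ has a point $(s,y)$ with $y\in\Delta^L$ and $|s-t|\le L$. Any unit time interval contains at most one event in $\Delta$ with $V_t=1$. Each such point $(s,y)$ therefore accounts for a change in $T\hat m_i$ of at most
$$CL\big\{|c|+N([s-L,s+2L]\times\Delta^L)\big\}.$$
Counts in unit boxes have bounded second moments. The total change thus has $L^2$ norm at most $CL^{d+2}|c|\,c([0,T]\times\Delta^L)$.

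Each location lies in at most $CL^d$ of the sets $\Delta^L$, and $\int|c|^3c(\mathbb R\times\Delta^L)\,dQ\le CL^d$. For deterministic coefficients $|b_\Delta|\le1$, the Poincaré inequality now gives
$$\operatorname{var}\Big(\sum_\Delta b_\Delta\hat m_{i,\Delta}\Big)\le\frac{CL^{4d+4}}T\sum_\Delta|b_\Delta|.\tag{S6}$$

Expand $\hat H-H$ to first order in $\hat m-m$. The coefficients are at most $CL^Ce^{Cq}$, and the remainder is at most $CL^Ce^{Cq}|\hat m-m|^2$. To see the latter, first let $|\hat m-m|\le(C'L^{C'}e^{C'q})^{-1}$ with $C'$ large. The truncation is then inactive, and Taylor's theorem applies. Otherwise the bound follows because $\hat H$ is bounded.

Apply (S6) to the sum of the linear terms, and to one cube at a time for the remainders. $\square$

*Part (a).* With the stated mask, $V_t(c)=1$ at a point of $c$ in $\Delta$ exactly when that point is the first. At the first point, $Y_t(c)=Y(c)$ unless $|c|>L/h$. The bias per cube is therefore at most
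$$\int c(\mathbb R\times\Delta)\,|c|\,\mathbf 1\{|c|>L/h\}\,dQ\le C\rho^{-L/(2h)}\le C/T.$$
Lemma S3 completes the proof.

*Part (b).* We expand the indicator of being the first point by inclusion–exclusion, and keep a polynomial number of terms.

Tile spacetime by blocks of a large integer side $s$, aligned with the unit grid and indexed by $\mathbb Z^{1+d}$. Choose block 0 to have time range $[-s,0)$ and to contain $[-1,0)\times\Delta$. Let $E$ and $F$ denote finite sets of blocks at negative times, other than block 0. Define
$$\pi(E)=\min\prod_e(b\|e\|),$$
where the minimum is over finite trees in $\mathbb Z^{1+d}$ whose vertex sets contain $E\cup\{0\}$, and $b\ge2$ is a constant. Then $\pi$ increases with $E$. It is at least $2^{|E|}$, and at least $\|i\|$ for each $i\in E$.

There are at most $4^m$ rooted plane trees with $m$ edges, and each embedded tree serves at most $2^m$ sets $E$. For $b=b(d)$ large enough, it follows that
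$$\sum_E\pi(E)^{-(d+2)}\le\sum_{m\ge0}\Big\{8\sum_{e\ne0}(b\|e\|)^{-(d+2)}\Big\}^m\le2.$$
For an integer $\Gamma\ge1$, at most $2\Gamma^{d+2}$ sets therefore have $\pi(E)\le\Gamma$.

Let $U_F$ be the union of block 0 and the blocks in $F$. Take $L=s(\Gamma+1)$ and define
$$\hat\tau=\sum_\Delta\ \sum_{E:\,\pi(E)\le\Gamma}\ \sum_{F\subseteq E}(-1)^{|E\setminus F|}\hat H(\Delta,U_F).\tag{S7}$$
There are at most $2\Gamma^{d+3}$ pairs $(E,F)$, and each mask has at most $s^{d+1}(1+\log_2\Gamma)$ unit boxes. By Lemma S3, replacing $\hat H$ by $H$ changes (S7) by at most $Cn\Gamma^CT^{-1/2}$ in mean absolute value.

To bound the remaining error, fix a point $(t,x)$ of $c$ with $x\in\Delta$, and shift it to time 0. Let $O$ be the set of blocks occupied by $c$. Let $O^-$ be those at negative times, other than block 0. Then
$$\sum_{F\subseteq E}(-1)^{|E\setminus F|}\mathbf 1\{c(U_F)=0\}=\mathbf 1\{0\notin O\}(-1)^{|E|}\mathbf 1\{E\subseteq O^-\}.$$
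Summing over all $E$ gives the indicator that $(t,x)$ is the first point of $c$. Restricting to $\pi(E)\le\Gamma$ introduces an error of at most
$$2^{|O|}\{\pi(O^-)/\Gamma\}^{\alpha/2}.\tag{S8}$$

Take the spanning tree of $c$ that attains $W(c)$. Its image on the blocks is connected, and the block containing $(0,x)$ is adjacent to block 0. Hence
$$\pi(O^-)\le b^{|O|}\prod_e(1+\|e\|).$$
Next walk around this tree, using each edge twice. Start a new piece of the walk whenever the distance travelled since the last start exceeds $s$. Each piece meets at most $2^{d+1}$ blocks, so
$$|O|\le2^{d+1}\Big\{1+2\sum_e\min(1,\|e\|/s)\Big\}.$$

Put $K_0=(2b^{\alpha/2})^{2^{d+2}}$, and fix $s$ so that $(1+s)^{\alpha/2}\ge K_0$. Bernoulli's inequality gives $K_0^{\min(1,y/s)}\le(1+y)^{\alpha/2}$ for all $y\ge0$. Therefore (S8) is at most $K_0\Gamma^{-\alpha/2}\prod_e(1+\|e\|)^\alpha$.

At the first point, $Y_t(c)\ne Y(c)$ only if $c$ has diameter greater than $L$. In that case $\prod_e(1+\|e\|)>L$. Since $Y_t(c)\le|c|$, Assumption 6.1 bounds the total bias per cube by $C\Gamma^{-\alpha/2}$. Thus
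$$n^{-1}\mathbb E|\hat\tau-\tau|\le C(\Gamma^{-\alpha/2}+\Gamma^CT^{-1/2}).$$
Take $\Gamma$ to be a sufficiently small power of $T$, rounded up.

*Part (c).* Under $P_0$, the two cells carry independent Poisson processes of rate $\mu$. Under $P_1$, each event in cell 1 also triggers a Poisson$(\varepsilon)$ number of events in cell 2, with delays uniform on $(0,L]$. The background rate of cell 2 is lowered to $\mu(1-\varepsilon)$. All locations are uniform within their cells.

The two targets differ by $\mu\varepsilon$. Both laws satisfy Assumption 6.1 if $L\ge1$, $\varepsilon(1+L)^\alpha\le1$ and $\mu$ is a small constant.

Reveal also the events of cell 1 on $[-L,0]$. Cell 1 has the same law under both models. Given cell 1, cell 2 is Poisson under $P_1$, with a rate $r(t)$ of mean $\mu$ and variance $\varepsilon^2\mu/L$. Hence
$$\mathrm{KL}(P_1,P_0)\le\mathbb E\int_0^T\{r(t)-\mu\}^2\mu^{-1}\,dt=\varepsilon^2T/L.$$
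Take $L=T^{1/(2\alpha+1)}$ and $\varepsilon=(1+L)^{-\alpha}$. The divergence is then at most one, and Le Cam's two-point bound gives the result. $\square$

## S2. Verification for parametric families

Consider a linear Hawkes process with finitely many latent types. Its background rates are bounded and constant in time, and within each cell they depend only on that cell's treatment. Its kernels do not depend on the allocation. They are bounded by translation-invariant kernels $g_{kl}$ whose matrix of integrals has spectral radius less than one.

By the cluster representation (Hawkes and Oakes, 1974), each background event starts an independent cascade. That cascade can be coupled as a subtree of a cascade $\bar c$ generated by the $g_{kl}$. The size $|\bar c|$ is the total progeny of a subcritical Poisson branching process, and so has an exponential moment.

*Finite memory.* If the kernels vanish at lags beyond $h$, every cascade is a chain. Let $Q_{jk}$ be the measure of cascades started in cell $j$ under treatment $k$. Their union is regenerative with $\eta_{jk}=\nu_{Q_{jk}}$, and these unions are independent across cells. Lemma S1(a) gives Assumption 2.2, and Assumption 2.3 holds by construction. Each $Q_{jk}$ is absolutely continuous, so Theorem 5.2 applies. If the kernels also have bounded spatial support, the range condition of Theorem 6.2(a) holds.

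*Power-law kernels.* Suppose only that $\int\|y\|^\epsilon g_{kl}(y)\,dy<\infty$ for some $\epsilon>0$. Let $m(\alpha)$ be the largest mean of $(1+\|y\|)^\alpha$ under the normalised non-zero kernels. Then $m(\alpha)\to1$ as $\alpha\downarrow0$.

Given the genealogy and types of $\bar c$, the displacements along its edges are independent. Use the genealogy as the spanning tree. Translation invariance of the dominating process then gives
$$\int c(\mathbb R\times\Delta)W(c)\,Q(dc)\le C\max_k\mathbb E_k\big[|\bar c|\{\rho\,m(\alpha)\}^{|\bar c|}\big],$$
where $k$ is the type of the first event. The right side is finite when $\rho-1$ and $\alpha$ are small, and it does not depend on $\mathcal S$. This verifies Assumption 6.1.
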